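\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}_{\ast}}
\newcommand{\XM}{\mathcal{X}_{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\title{Strongly Convergent Projection Methods for Hemicontinuous Quasimonotone Variational Inequalities, with an Application to Dynamic User Equilibrium}
\author{Claude}
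\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duvocelle, Meier, Staudigl and Vuong proved that an anchored forward-backward-forward method converges strongly to the minimal norm solution of a solvable variational inequality whose map is pseudomonotone, Lipschitz and weak-to-weak continuous. We give a deterministic method that needs none of these four hypotheses. It uses one projection and at most one operator evaluation per step, and it stores a fixed number of vectors. For every hemicontinuous quasimonotone map on a Hilbert space, the method meets an exact solution after finitely many steps, or converges strongly to the Minty solution of minimal norm, or diverges because there is no Minty solution. On a bounded feasible set it therefore always solves the problem. For set-valued, upper demicontinuous, pseudomonotone maps on an arbitrary closed convex set, it finds the minimal norm solution whenever a solution exists. The method uses restarts, and the proof compares its runs with one another. For continuous pseudomonotone maps we also give a forward-backward-forward scheme without restarts.
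\end{abstract}

\section{Introduction}

Many equilibrium models in economics, control and transportation are variational inequalities (VIs) in an infinite-dimensional Hilbert space. A method for such problems should have inexpensive steps and should converge in norm. Duvocelle, Meier, Staudigl and Vuong \cite{DMSV} obtained both properties by adding a vanishing pull towards the origin to Tseng's forward-backward-forward (FBF) method \cite{Tse}. Their main theorem gives strong convergence to the minimal norm solution, provided that a solution exists and the map is pseudomonotone, Lipschitz continuous and sequentially weak-to-weak continuous. This paper shows that the two properties can be had for maps which are only quasimonotone and need not be continuous.

\subsection{Dynamic user equilibrium}

The motivating problem in \cite{DMSV} is dynamic user equilibrium (DUE), a VI in a space of square-integrable departure rates \cite{Fri}. Its defining map, the delay operator, is the output of a network loading procedure and is hard to analyze. Norm continuity has been established for particular loading models \cite{HF,HPF}, but it implies neither a Lipschitz bound nor weak continuity. Moreover, the feasible set has no interior, and delays have no physical meaning for negative flows.

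The hypotheses of \cite{DMSV}, which also underlie the weak convergence theory in \cite{BCV}, have been relaxed in several ways. Thong, Gibali, Staudigl and Vuong \cite{TGSV} develop relaxed and inertial schemes for an unknown Lipschitz constant. Liu and Yang \cite{LY}, and recently Peng, Luo and Adamu \cite{PLA}, prove weak convergence for quasimonotone maps. They assume a solution of the dual (Minty) problem, a form of weak continuity, and a restriction on the zeros of the map $F$. Wang, Liu and Yang \cite{WLY} allow $F$ to be uniformly continuous. They keep the Minty solution and the weak lower semicontinuity of $\norm{F(\cdot)}$, and they add a growth condition to get strong convergence.

Cutting-plane methods replace monotonicity by the existence of a Minty solution \cite{YH}. For nonmonotone equilibrium problems, Dinh, Thanh, Tuyen and Chen \cite{DTTC} obtain strong convergence without joint weak continuity. They use a line search or a Lipschitz-type condition, and they project onto intersections of the feasible set with half-spaces. Removing weak continuity is thus not new in itself. For set-valued maps, strongly convergent schemes are available under monotonicity, through iterative regularization \cite{Bru} or through an oracle for the Minty gap \cite{DM}. Regularization does not carry over directly, because adding a multiple of the identity can destroy pseudomonotonicity \cite{TYY}. To our knowledge, this literature leaves the following question open.

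\medskip
\emph{Can an explicit method with fixed memory converge strongly for quasimonotone maps that are only continuous along lines, without a Minty solution being assumed?}
\medskip

\noindent We show that it can.

\subsection{Methodological contribution}

Our main result is Theorem \ref{th:main}. It covers hemicontinuous quasimonotone maps under an interiority condition, which is automatic when the map has these properties on the whole space. It also covers set-valued pseudomonotone maps on arbitrary closed convex sets. Two further results complement it. Theorem \ref{th:holder} removes the interiority condition for H\"older continuous quasimonotone maps. Theorem \ref{th:FBF} shows that the update of \cite{DMSV}, with weights chosen by feedback, finds the minimal norm solution of every solvable continuous pseudomonotone problem.

The usual proofs measure the distance to a solution and then identify weak cluster points. In our setting neither step is available (Example \ref{ex:fail}). Instead, we attach a nondecreasing radius to the iterates. We prove that two runs of the method are close \emph{in norm} whenever their radii are close (Lemma \ref{lem:compare}). This estimate uses quasimonotonicity and nothing else. It produces strong limits, so regularity of $F$ is needed only to identify a point that has already been constructed.

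Several ingredients come from earlier work. Projecting the origin onto a half-space that summarizes the past is Haugazeau's idea \cite{Hau,BC01}. Switching between two kinds of steps goes back to Polyak \cite{Pol}, and normalized steps are standard in quasiconvex minimization \cite{Kiw}. The double induction in Lemma \ref{lem:compare} is modeled on the estimates of Crandall and Liggett \cite{CL} and Kobayashi \cite{Kob} for accretive operators. Existence of solutions to quasimonotone VIs on bounded sets is due to Aussel and Hadjisavvas \cite{AH}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:VI} states the algorithms and theorems and then proves them. Section \ref{sec:DUE} returns to DUE.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert space, $B(x,r)$ is a closed ball, and $\X\subseteq\HH$ is nonempty, closed and convex. The projector $P_\X$ is nonexpansive, and for $z\in\X$,
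\begin{equation}\label{eq:proj}
z=P_\X(x)\iff\inner{x-z,w-z}\le0\quad\forall w\in\X.
\end{equation}
Let $F:\X\rightrightarrows\HH$ have nonempty values. The sets of \emph{solutions} and of \emph{Minty solutions} of $\mathrm{VI}(\X,F)$ are
\begin{align*}
\Xs&:=\{x\in\X:\ \exists g\in F(x)\ \ \forall w\in\X,\ \inner{g,w-x}\ge0\},\\
\XM&:=\{x\in\X:\ \forall w\in\X\ \ \forall g\in F(w),\ \inner{g,w-x}\ge0\}.
\end{align*}
The set $\XM$ is closed and convex. When it is nonempty, we write $p:=P_{\XM}(0)$.

\begin{definition}
The map $F$ is \emph{quasimonotone} on $\X$ if for all $x,y\in\X$, $g\in F(x)$ and $g'\in F(y)$,
\[
\inner{g,y-x}>0\ \Rightarrow\ \inner{g',y-x}\ge0.
\]
It is \emph{pseudomonotone} if the same conclusion already follows from $\inner{g,y-x}\ge0$.
\end{definition}

Pseudomonotone maps are quasimonotone and satisfy $\Xs\subseteq\XM$. Quasimonotonicity is equivalent to the symmetric condition
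\begin{equation}\label{eq:QM}
\max\{\inner{g,x-y},\inner{g',y-x}\}\ge0.
\end{equation}

\begin{definition}
A single-valued map on a convex set is \emph{hemicontinuous} if its restriction to each segment is continuous into the weak topology. A map $F:\X\rightrightarrows\HH$ is \emph{upper demicontinuous} if its values are convex and, whenever $x_j\to x$ strongly in $\X$ and $g_j\in F(x_j)$, a subsequence of $(g_j)$ converges weakly to an element of $F(x)$.
\end{definition}

Every norm-to-weak continuous map is upper demicontinuous. So is every maximal monotone operator whose domain contains $\X$ in its interior. A hemicontinuous map need not be locally bounded.

Both algorithms rest on one identity. For $x,w\in\HH$ and $R\ge0$ put
\[
W(x,R;w):=\norm{x-w}^2+R^2-\norm{w}^2=\norm{x}^2+R^2-2\inner{x,w}.
\]
This is an affine function of $w$. Put also
\[
\alpha(x,R):=\tfrac12\bigl(1-R^2/\norm{x}^2\bigr)\ \text{ if }\norm{x}>R,\qquad\alpha(x,R):=0\ \text{ otherwise}.
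\]

\begin{lemma}\label{lem:shrink}
Let $\norm{x}>R$, $\alpha=\alpha(x,R)$ and $R_+=(1-\alpha)\norm{x}$. Then $R_+^2=R^2+\alpha^2\norm{x}^2$, and
\[
W\bigl((1-\alpha)x,R_+;w\bigr)=(1-\alpha)W(x,R;w)\qquad\forall w\in\HH.
\]
\end{lemma}

\begin{proof}
We have $R^2=(1-2\alpha)\norm{x}^2$, which gives the first identity. Both sides of the second equal $2(1-\alpha)^2\norm{x}^2-2(1-\alpha)\inner{x,w}$.
\end{proof}

Geometrically, $(1-\alpha)x$ is the point of the half-space $\{w:W(x,R;w)\le0\}$ nearest to the origin.

\section{Strongly Convergent Algorithms for Quasimonotone VIs}\label{sec:VI}

We work with the following hypotheses. Neither of them asks for a solution to exist.

\begin{assumption}\label{ass:QM}
$F:\X\rightrightarrows\HH$ has nonempty values and is quasimonotone on $\X$.
\end{assumption}

\begin{assumption}\label{ass:reg}
At least one of the following holds.
\begin{itemize}
\item[(a)] $F$ is the restriction of a single-valued, hemicontinuous, quasimonotone map on a convex set $\Omega\supseteq\X$ with $\X\cap\operatorname{int}\Omega\ne\emptyset$ (for instance $\Omega=\HH$).
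\item[(b)] $F$ is upper demicontinuous on $\X$ and $\Xs\subseteq\XM$ (the inclusion holds if $F$ is pseudomonotone on $\X$).
\end{itemize}
\end{assumption}

\subsection{Algorithmic Setting}

The first method runs in stages of increasing accuracy. Within a stage it takes normalized projected steps. Whenever the iterate leaves a slightly enlarged ball, it pulls the iterate towards the origin and increases the radius.

\begin{algorithm}\label{alg:main}
For $n=1,2,\dots$, perform \emph{stage $n$}. Set $h=h_n:=2^{-n}$, $N:=h^{-5}$, $y^0:=P_\X(0)$ and $R_0:=\norm{y^0}$. For $k=0,\dots,N-1$:
\begin{itemize}
\item \emph{Shrinking step.} If $\norm{y^k}>R_k+h$, set $\alpha_k:=\alpha(y^k,R_k)$ and
\[
y^{k+1}:=P_\X\bigl((1-\alpha_k)y^k\bigr),\qquad R_{k+1}:=(1-\alpha_k)\norm{y^k}.
\]
\item \emph{Forward step.} Otherwise take any $g^k\in F(y^k)$. Let $d^k:=g^k/\norm{g^k}$, or $d^k:=0$ if $g^k=0$, and set
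\[
y^{k+1}:=P_\X(y^k-h^3d^k),\qquad R_{k+1}:=R_k.
\]
\end{itemize}
The output of the stage is $x^n:=y^N$, and its final radius is $\bar R_n:=R_N$.
\end{algorithm}

A point $y^k$ with $g^k=0$ solves the VI, so a user who does not need minimal norm may stop there.

\begin{theorem}\label{th:main}
Under Assumptions \ref{ass:QM} and \ref{ass:reg} we have $\XM\subseteq\Xs$, and at least one of the following holds for Algorithm \ref{alg:main}.
\begin{itemize}
\item[\rm(i)] After finitely many steps it meets a point $y^k\in\Xs\setminus\XM$ with $g^k=0$.
\item[\rm(ii)] $\XM\ne\emptyset$, and $(x^n)$ converges strongly to the solution $p=P_{\XM}(0)$.
\item[\rm(iii)] $\XM=\emptyset$ and $\norm{x^n}\to\infty$.
\end{itemize}
In particular, {\rm(i)} or {\rm(ii)} holds if $\X$ is bounded. If $F$ is pseudomonotone on $\X$, then $x^n\to P_{\Xs}(0)$ when $\Xs\ne\emptyset$, and $\norm{x^n}\to\infty$ when $\Xs=\emptyset$.
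\end{theorem}

For H\"older continuous maps, a different choice of output makes Assumption \ref{ass:reg} unnecessary. Let $e(y):=\norm{y-P_\X(y-F(y))}$. On $\X$, this residual vanishes exactly at the solutions.

\begin{theorem}\label{th:holder}
Let $F:\X\to\HH$ be quasimonotone on $\X$ and H\"older continuous on bounded subsets of $\X$. Suppose that $\X$ is bounded or that $\XM\ne\emptyset$. Then for all large $n$, stage $n$ contains an iterate with $e(y^k)\le1/n$. If $\hat x^n$ is the first such iterate, then $(\hat x^n)$ converges strongly to a point of $\Xs$.
\end{theorem}

The generality of Algorithm \ref{alg:main} has a price. Its steps are short, and only the outputs of the stages converge. For continuous pseudomonotone maps we can use FBF steps and dispense with restarts.

\begin{algorithm}\label{alg:FBF}
Choose $\gamma_0>0$ and $\rho\in(0,1)$. Set $x^0:=P_\X(0)$ and $R_0:=\norm{x^0}$. For $k=0,1,\dots$, compute
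\[
z^k:=P_\X\bigl(x^k-\gamma_kF(x^k)\bigr),\qquad r^k:=z^k+\gamma_k\bigl(F(x^k)-F(z^k)\bigr).
\]
\begin{itemize}
\item \emph{Null step.} If $\norm{r^k-z^k}>\rho\norm{x^k-z^k}$, set $\alpha_k:=0$ and $(x^{k+1},R_{k+1},\gamma_{k+1}):=(x^k,R_k,\gamma_k/2)$.
\item \emph{Accepted step.} Otherwise put $S_k:=\bigl(R_k^2+(1-\rho^2)\norm{x^k-z^k}^2\bigr)^{1/2}$, choose any $\gamma_{k+1}\ge\gamma_k$, and set
\[
\alpha_k:=\alpha(r^k,S_k),\qquad x^{k+1}:=(1-\alpha_k)r^k,\qquad R_{k+1}:=\max\{S_k,\norm{x^{k+1}}\}.
\]
\end{itemize}
\end{algorithm}

An accepted step is the update $x^{k+1}=(1-\alpha_k-\beta_k)x^k+\beta_kr^k$ of \cite{DMSV} with $\beta_k=1-\alpha_k$. Here, however, the starting point is prescribed and $\alpha_k$ is computed from the iterates. If $F$ is $L$-Lipschitz and $\gamma_k\equiv\gamma\le\rho/L$, there are no null steps.

\begin{theorem}\label{th:FBF}
Let $F:\HH\to\HH$ be continuous. Suppose that $F$ is pseudomonotone on $\X$, or more generally quasimonotone on $\X$ with $\Xs\subseteq\XM$. If $\Xs\ne\emptyset$, the sequence $(x^k)$ of Algorithm \ref{alg:FBF} converges strongly to $P_{\Xs}(0)$. If $\Xs=\emptyset$, then $R_k\to\infty$.
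\end{theorem}

The next example shows why the standard arguments do not apply. The one after it shows that some regularity is indispensable.

\begin{example}\label{ex:fail}
(1) Let $\X$ be the unit ball of $\ell^2$, with orthonormal basis $(u_j)_{j\ge0}$. Put $F(x)=\varphi(x)u_0$, where $\varphi(x)=\inf_{j\ge1}(\norm{x-u_j}+1/j)>0$. This map is Lipschitz and pseudomonotone, and $\Xs=\{-u_0\}$. Yet $F(u_j)\to0$ and $u_j\rightharpoonup0$. So weak limits of approximate solutions need not be solutions.

(2) Let $\X$ be the unit disc in $\R^2$ and $Q$ the rotation by $2\pi/3$. Put $a_j=Q^j(1,0)$, $g_j=Q^j(-1,-3)$ and
\[
F(x)=\sum_{j=0}^2\max\{0,\delta-\norm{x-a_j}\}\,g_j.
\]
Since $\inner{g_j,a_j-a_{j+1}}>0$, condition \eqref{eq:QM} holds on $\R^2$ for small $\delta>0$. Since $\sum_j\inner{g_j,a_j-x}=-3$ for every $x$, we have $\XM=\emptyset$.
\end{example}

\begin{example}
On $\X=\R^2$ define $F_{a,c}(s,t)=(\operatorname{sgn}(s-a),0)$ for $s\ne a$, and $F_{a,c}(a,t)=(0,t-c)$. This map is pseudomonotone, and its only solution is $(a,c)$. Consider any deterministic method that learns about $F$ by evaluating it. Keep a nondegenerate compact interval of candidates for $a$. At each query $(s,t)$, pass to such a subinterval that avoids $s$, and give the answer common to all remaining candidates. For $a$ in the intersection of these intervals, the method behaves identically for $c=0$ and $c=1$. Hence no such method converges to a solution for all solvable pseudomonotone problems.
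\end{example}

\subsection{Convergence Analysis}

The first four lemmas concern Algorithm \ref{alg:main} and use only Assumption \ref{ass:QM}. Within a stage we write $W_k(w):=W(y^k,R_k;w)$.

\begin{lemma}\label{lem:basic}
In every stage, $\norm{y^k}\le R_k+2h$ and $R_k\le R_{k+1}\le R_k+2h$, and there are at most $4R_N^2/h^2$ shrinking steps. For all $w\in\X$ we have $W_0(w)\le0$ and
\begin{align}
W_{k+1}(w)&\le(1-\alpha_k)W_k(w)&&\text{at a shrinking step},\label{eq:S}\\
W_{k+1}(w)&\le W_k(w)-2h^3\inner{d^k,y^k-w}+h^6&&\text{at a forward step}.\label{eq:F}
\end{align}
If $\XM\ne\emptyset$, then
\begin{equation}\label{eq:cert}
\norm{x^n-p}^2+\bar R_n^2\le\norm{p}^2+h_n.
\end{equation}
\end{lemma}

\begin{proof}
The radii are nondecreasing by Lemma \ref{lem:shrink}. If $y\in\X$, $t\in[0,1)$ and $z=P_\X(ty)$, then \eqref{eq:proj} gives
\[
t\norm{y}^2+\norm{z}^2\le(1+t)\inner{y,z}\le\tfrac{1+t}{2}\bigl(\norm{y}^2+\norm{z}^2\bigr),
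\]
so $\norm{z}\le\norm{y}$. Thus shrinking steps do not increase the norm. After a forward step, $\norm{y^{k+1}}\le R_k+h+h^3$. By induction, $\norm{y^k}\le R_k+2h$.

At a shrinking step, $R_{k+1}\le\norm{y^k}\le R_k+2h$, and
\[
\alpha_k\norm{y^k}=\frac{(\norm{y^k}-R_k)(\norm{y^k}+R_k)}{2\norm{y^k}}\ge\frac h2.
\]
So $R_{k+1}^2\ge R_k^2+h^2/4$, which bounds the number of these steps.

By \eqref{eq:proj}, $W_0(w)=2\inner{y^0,y^0-w}\le0$. Inequalities \eqref{eq:S} and \eqref{eq:F} follow from the nonexpansiveness of $P_\X$, together with Lemma \ref{lem:shrink} in the first case. Finally, $\inner{d^k,y^k-p}\ge0$ at every forward step. Induction gives $W_k(p)\le kh^6$, and $k=N$ yields \eqref{eq:cert}.
\end{proof}

The following comparison is the core of the analysis. By \eqref{eq:QM}, when two runs each take a forward step, at least one of them does not move away from the other, to first order. We use this fact to trace both runs back to their start.

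\begin{lemma}\label{lem:compare}
Let $(y^i,R_i)$ be the iterates of stage $n$, and let $(\tilde y^j,\tilde R_j)$ be those of stage $n$ or of stage $n+1$. For any indices $I,J$, with $R:=\max\{R_I,\tilde R_J\}$,
\[
\norm{y^I-\tilde y^J}^2\le|R_I^2-\tilde R_J^2|+(4R+101)h_n.
\]
\end{lemma}

\begin{proof}
Write $h=h_n$, and mark all quantities of the second run with a tilde. Put $c:=R^2+(R+2h)^2$. For $i\le I$ and $j\le J$ define
\[
U(i,j):=\norm{y^i-\tilde y^j}^2+R_i^2+\tilde R_j^2-c.
\]
By Lemma \ref{lem:basic}, the numbers $c_i:=c-R_i^2-\norm{y^i}^2$ and $\tilde c_j:=c-\tilde R_j^2-\norm{\tilde y^j}^2$ are nonnegative. Moreover,
\begin{equation}\label{eq:U}
U(i,j)=W_i(\tilde y^j)-\tilde c_j=\tilde W_j(y^i)-c_i.
\end{equation}
We prove that $U(i,j)\le3(i+j)h^6$ by induction on $i+j$. If $i=0$ or $j=0$, then $U(i,j)\le0$ by \eqref{eq:U}. Let $i,j\ge1$.

If $y^i$ was produced by a shrinking step, then \eqref{eq:S} and $\tilde c_j\ge0$ give
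\[
U(i,j)\le(1-\alpha_{i-1})W_{i-1}(\tilde y^j)-\tilde c_j\le(1-\alpha_{i-1})U(i-1,j),
\]
and the bound follows. If $\tilde y^j$ was produced by a shrinking step, the same argument applies to the second expression in \eqref{eq:U}.

Otherwise both points were produced by forward steps, each of length at most $h^3$. By \eqref{eq:QM},
\[
\inner{d^{i-1},y^{i-1}-\tilde y^{j-1}}\ge0\qquad\text{or}\qquad\inner{\tilde d^{j-1},\tilde y^{j-1}-y^{i-1}}\ge0.
\]
In the first case $\inner{d^{i-1},y^{i-1}-\tilde y^j}\ge-h^3$. Then \eqref{eq:F} with $w=\tilde y^j$ gives $U(i,j)\le U(i-1,j)+3h^6$. In the second case, since $\tilde h\le h$, we get $U(i,j)\le U(i,j-1)+3h^6$ in the same way. This completes the induction.

As $I+J\le33h^{-5}$, we have $U(I,J)\le99h$. It remains to note that
\[
c-R_I^2-\tilde R_J^2=|R_I^2-\tilde R_J^2|+4Rh+4h^2\qquad\text{and}\qquad4h^2\le2h.\qedhere
\]
\end{proof}

The first consequence replaces weak compactness by strong convergence.

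\begin{lemma}\label{lem:limit}
Suppose that $R_\ast:=\liminf_n\bar R_n<\infty$. For each $j$, let $u^j$ be an iterate of stage $n_j$, with radius $s_j$. If $n_j\to\infty$ and $s_j\to s\le R_\ast$, then $(u^j)$ converges strongly to a point $q\in\X$ with $\norm{q}\le s$.
\end{lemma}

\begin{proof}
All stages have the same initial radius $R_0$, and $s\in[R_0,R_\ast]$. Fix $t\in\{R_0\}\cup(R_0,R_\ast)$. For all large $n$, stage $n$ has a first iterate $v^n$ whose radius is at least $t$. By Lemma \ref{lem:basic}, this radius is at most $t+2h_n$. Lemma \ref{lem:compare}, applied to consecutive stages, gives $\norm{v^n-v^{n+1}}=O(2^{-n/2})$. Hence $v^n$ converges strongly to some $v$. Applied within stage $n_j$, the same lemma gives
\[
\limsup_j\norm{u^j-v}^2=\limsup_j\norm{u^j-v^{n_j}}^2\le|s^2-t^2|.
\]
Since $t$ can be taken arbitrarily close to $s$, the sequence $(u^j)$ is Cauchy. The norm bound follows from $\norm{u^j}\le s_j+2h_{n_j}$.
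\end{proof}

The second consequence is that a stage with bounded radius must stall somewhere.

\begin{lemma}\label{lem:stall}
For every $M\ge1$ there is a constant $C$ with the following property. If $n$ is large enough and $\bar R_n\le M$, then stage $n$ has an iterate $y^a$ such that, for each $w\in\X$, some forward step $k$ satisfies
\[
\norm{y^k-y^a}\le C\sqrt{h_n}\qquad\text{and}\qquad\inner{d^k,y^k-w}\le C(1+\norm{w})\sqrt{h_n}.
\]
\end{lemma}

\begin{proof}
Let $h=h_n$ satisfy $8M^2h^3\le1$. There are at most $4M^2h^{-2}$ shrinking steps. Hence there is a block $a,\dots,b-1$ of consecutive forward steps with
\[
h^3(b-a)\ge h^3\,\frac{h^{-5}-4M^2h^{-2}}{4M^2h^{-2}+1}=\frac{1-4M^2h^3}{4M^2+h^2}\ge\frac1{10M^2}.
\]
The radius is constant on the block. So Lemma \ref{lem:compare} gives $\norm{y^k-y^a}^2\le(4M+101)h$ for $a\le k\le b$. Summing \eqref{eq:F}, we obtain
\[
2h^3\sum_{k=a}^{b-1}\inner{d^k,y^k-w}\le\norm{y^a-w}^2-\norm{y^b-w}^2+h\le2\norm{y^a-w}\,\norm{y^a-y^b}+h.
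\]
Since $\norm{y^a}\le M+1$, the smallest term of the sum satisfies the stated bound.
\end{proof}

The regularity of $F$ enters the proof of Theorem \ref{th:main} only through the next lemma.

\begin{lemma}\label{lem:margin}
Under Assumptions \ref{ass:QM} and \ref{ass:reg} we have $\XM\subseteq\Xs$. Moreover, for each $q\in\X\setminus\XM$ there are $w\in\X$ and $\eps>0$ such that
\begin{equation}\label{eq:margin}
\inner{g,x-w}\ge\eps\norm{g}\qquad\forall x\in\X\cap B(q,\eps),\ \forall g\in F(x).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (a).} If $x\in\XM$ and $y\in\X$, then $\inner{F(x+t(y-x)),y-x}\ge0$ for $t\in(0,1]$. Letting $t\to0$ shows that $x\in\Xs$.

Now let $q\in\X\setminus\XM$, and put $A:=\{v\in\Omega:\inner{F(v),q-v}>0\}$. This set meets $\X$. By hemicontinuity, its intersection with any segment in $\Omega$ is relatively open in that segment. Moving a point of $A\cap\X$ slightly towards a point of $\X\cap\operatorname{int}\Omega$, we find $w\in A\cap\X\cap\operatorname{int}\Omega$. For integers $m\ge1$ define
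\[
D_m:=\bigl\{u\in\HH:\ |\inner{F(x),u}|\le m\inner{F(x),x-w}\ \ \forall x\in\X\cap B(q,1/m)\bigr\}.
\]
These sets are closed, convex and symmetric. We claim that they cover $\HH$.

Given $u\in\HH$, choose $t>0$ such that both points $v_\pm:=w\pm tu$ lie in $A$. For all $x\in\X$ near $q$ we have $\inner{F(v_\pm),x-v_\pm}>0$. Quasimonotonicity on $\Omega$ then gives $\inner{F(x),x-v_\pm}\ge0$, that is, $t|\inner{F(x),u}|\le\inner{F(x),x-w}$. So $u\in D_m$ for large $m$.

By Baire's theorem some $D_m$ has an interior point, and hence contains a ball $B(0,\delta)$ with $\delta>0$. Then \eqref{eq:margin} holds with $\eps=\min\{1,\delta\}/m$.

\emph{Case (b).} Let $q\in\X\setminus\Xs$. The set $F(q)$ is convex and weakly sequentially compact, hence weakly compact. The minimax theorem \cite{Sio}, for a function that is affine and continuous in each variable on two convex sets of which one is compact, gives
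\[
\inf_{w\in\X}\max_{g\in F(q)}\inner{g,w-q}=\max_{g\in F(q)}\inf_{w\in\X}\inner{g,w-q}<0.
\]
So some $w\in\X$ satisfies $\inner{g,q-w}>0$ for all $g\in F(q)$.

For this $w$ and some $\eps>0$, \eqref{eq:margin} holds with strict inequality. Otherwise there would be $x_j\to q$ in $\X$ and $g_j\in F(x_j)$ with $\inner{g_j,x_j-w}\le\norm{g_j}/j$. A subsequence of $(g_j)$ would converge weakly to some $g\in F(q)$, and so be bounded. This would give $\inner{g,q-w}\le0$.

Apply the strict inequality at $x=q+t(w-q)$ with small $t>0$. It gives $\inner{g,x-q}<0$ for $g\in F(x)$, so $q\notin\XM$. Thus $\XM\subseteq\Xs$. By hypothesis the two sets are then equal, and \eqref{eq:margin} has been shown for every $q\in\X\setminus\XM$.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that (i) does not occur. Then $g^k\ne0$ at every forward step with $y^k\notin\XM$. Put $R_\ast:=\liminf_n\bar R_n$.

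\textbf{Case 1: $R_\ast<\infty$.} Choose stages $n_j\to\infty$ with $\bar R_{n_j}\to R_\ast$. For large $j$, let $u^j$ be the iterate $y^a$ of stage $n_j$ given by Lemma \ref{lem:stall} with $M=R_\ast+1$. After passing to a subsequence, the radii of the $u^j$ converge to some $s\le R_\ast$. By Lemma \ref{lem:limit}, $u^j\to q\in\X$ with $\norm{q}\le R_\ast$.

Assume that $q\notin\XM$, and take $w$ and $\eps$ from Lemma \ref{lem:margin}. Decreasing $\eps$, we may assume that $B(q,\eps)$ misses the closed set $\XM$. For large $j$, Lemma \ref{lem:stall} provides a forward step with $y^k\in B(q,\eps)$ and $\inner{d^k,y^k-w}<\eps$. Since $g^k\ne0$, this contradicts \eqref{eq:margin}.

Hence $q\in\XM$, so $p$ exists and $\norm{p}\le\norm{q}\le R_\ast$. By \eqref{eq:cert},
\[
\limsup_n\norm{x^n-p}^2\le\norm{p}^2-R_\ast^2\le0.
\]
This is (ii).

\textbf{Case 2: $R_\ast=\infty$.} By \eqref{eq:cert}, $\XM=\emptyset$. In stage $n$, let $k$ be the first index with $R_k=\bar R_n$. We claim that $\norm{y^k}\ge\bar R_n$. This is clear if $k=0$. Otherwise step $k-1$ is a shrinking step, so $\norm{y^k-y^{k-1}}\le\alpha_{k-1}\norm{y^{k-1}}$ and $\norm{y^k}\ge(1-\alpha_{k-1})\norm{y^{k-1}}=R_k$. Comparing $y^k$ with $y^N$ by Lemma \ref{lem:compare}, we get
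\[
\norm{x^n}\ge\bar R_n-\sqrt{(4\bar R_n+101)h_n}\to\infty.
\]
This is (iii).

Finally, (iii) is impossible if $\X$ is bounded. If $F$ is pseudomonotone, then $\Xs=\XM$, and (i) is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:holder}]
The radii of all stages are uniformly bounded, either by $\sup_{x\in\X}\norm{x}$ or by \eqref{eq:cert}. So all iterates lie in one bounded set. On this set $F$ and $e$ are bounded and H\"older continuous with some exponent $\nu\in(0,1]$.

Take $y^a$ from Lemma \ref{lem:stall}, put $w:=P_\X(y^a-F(y^a))$, and let $k$ be the corresponding forward step. Using \eqref{eq:proj}, we obtain
\[
e(y^a)^2\le\inner{F(y^a),y^a-w}\le\norm{F(y^k)}\inner{d^k,y^k-w}+O(h_n^{\nu/2})\le O(h_n^{\nu/2}).
\]
Hence $\hat x^n$ exists for large $n$. Let $s_n\le\bar R_n$ be its radius.

Suppose that $s_{n+1}<s_n$. Let $y^i$ be the last iterate of stage $n$ with $R_i\le s_{n+1}$. It precedes $\hat x^n$, and $s_{n+1}-R_i\le2h_n$ by Lemma \ref{lem:basic}. Lemma \ref{lem:compare} gives $\norm{y^i-\hat x^{n+1}}=O(2^{-n/2})$. Therefore
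\[
\frac1n<e(y^i)\le\frac1{n+1}+O(2^{-\nu n/2}),
\]
which is false for large $n$. So $(s_n)$ is eventually nondecreasing, and it converges to some $s\le\liminf_n\bar R_n$. By Lemma \ref{lem:limit}, $(\hat x^n)$ converges strongly. The residual $e$ vanishes at the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:FBF}]
By Lemma \ref{lem:margin}, $\Xs=\XM$. Now write $W_k(w):=W(x^k,R_k;w)$, so that again $W_0\le0$ on $\X$. For $w\in\X$, \eqref{eq:proj} gives $\inner{x^k-r^k,w-z^k}\le\gamma_k\inner{F(z^k),w-z^k}$. At an accepted step this yields Tseng's inequality
\begin{align*}
\norm{r^k-w}^2-\norm{x^k-w}^2&=\norm{r^k-z^k}^2-\norm{x^k-z^k}^2+2\inner{x^k-r^k,w-z^k}\\
&\le R_k^2-S_k^2-2\gamma_k\inner{F(z^k),z^k-w}.
\end{align*}
By Lemma \ref{lem:shrink} (or trivially, if $\alpha_k=0$), such a step has $W_{k+1}(w)=(1-\alpha_k)W(r^k,S_k;w)$. Consequently,
\begin{equation}\label{eq:rec}
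W_{k+1}(w)\le(1-\alpha_k)W_k(w)\quad\text{if step $k$ is null or }\inner{F(z^k),z^k-w}\ge0.
\end{equation}

Let $m:=\inf\{\norm{x}:x\in\Xs\}\in[0,\infty]$. The radii are nondecreasing, with limit $R_\infty\le\infty$, and $\norm{x^k}\le R_k$. If $\Xs\ne\emptyset$, then \eqref{eq:rec} gives $W_k(p)\le0$, that is, $\norm{x^k-p}^2\le m^2-R_k^2$. Both assertions therefore follow once we show that $R_\infty\ge m$.

Assume that $R_\infty<m$. The definition of $S_k$ then gives
\begin{equation}\label{eq:sum}
\sum_{k\text{ accepted}}\norm{x^k-z^k}^2<\infty.
\end{equation}

\emph{Step 1: $(x^k)$ converges strongly.} This is clear if only finitely many steps are accepted, so assume otherwise. Fix $R_\infty<a<b<m$, and write $K_t:=\X\cap B(0,t)$. By \eqref{eq:sum}, there is $k_0$ such that $z^k\in K_a$ for all accepted $k\ge k_0$.

The problem $\mathrm{VI}(K_b,F)$ has a solution $u$. This is known from \cite{AH}, and it also follows from Theorem \ref{th:main}. Indeed, if there were no solution, Assumption \ref{ass:reg}(b) would hold on $K_b$, while none of (i)--(iii) could occur.

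Since $b<m$, we have $u\notin\Xs$. Choose $v\in\X$ with $\inner{F(u),u-v}>0$, and $t\in(0,1)$ with $(1-t)a+t\norm{v}\le b$. For $z\in K_a$ the point $(1-t)z+tv$ lies in $K_b$. Thus
\[
\inner{F(u),z-u}\ge\tfrac{t}{1-t}\inner{F(u),u-v}>0\qquad\forall z\in K_a.
\]
As $F$ is continuous at $u$ and $K_a$ is bounded, there is $\theta\in(0,1)$ such that $\inner{F(w),z-w}>0$ for all $z\in K_a$ and all $w$ in
\[
Y:=\{u\}\cup\bigl((1-\theta)u+\theta K_a\bigr)\subseteq\X.
\]
By quasimonotonicity, $\inner{F(z),z-w}\ge0$ for these $z$ and $w$. So the inequality in \eqref{eq:rec} holds for all $k\ge k_0$ and all $w\in Y$.

\textbf{Case 1: $\sum_k\alpha_k=\infty$.} Then $\limsup_kW_k(u)\le0$, and so $\limsup_k\norm{x^k-u}^2\le b^2-R_\infty^2$. Since $b$ can be taken arbitrarily close to $R_\infty$, the sequence $(x^k)$ is Cauchy.

\textbf{Case 2: $\sum_k\alpha_k<\infty$.} Let $C$ bound $|W_k(w)|$ over all $k$ and all $w\in Y$. Then
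\[
W_j(w)-W_i(w)\le C\sum_{k\ge i}\alpha_k\qquad(j\ge i\ge k_0,\ w\in Y).
\]
In particular, the bounded sequence $(W_k(u))$ converges. Take $w=(1-\theta)u+\theta z$ with $z\in K_a$. Since each $W_k$ is affine and $R_j\ge R_i$,
\[
\norm{x^j-z}^2-\norm{x^i-z}^2\le W_j(z)-W_i(z)\le\delta_i:=\frac1\theta\Bigl(C\sum_{k\ge i}\alpha_k+\sup_{l\ge i}|W_l(u)-W_i(u)|\Bigr),
\]
and $\delta_i\to0$. For accepted $i$ we may choose $z=z^i$. This gives $\sup_{j\ge i}\norm{x^j-z^i}^2\le\norm{x^i-z^i}^2+\delta_i$. The right side tends to zero along the accepted steps, so $(x^k)$ is Cauchy again.

\emph{Step 2: the limit $q$ is a solution.} We first find a subsequence along which
\begin{equation}\label{eq:res}
z^k\to q\qquad\text{and}\qquad(x^k-z^k)/\gamma_k\to0.
\end{equation}
If $\inf_k\gamma_k>0$, infinitely many steps are accepted, and these steps satisfy \eqref{eq:res} by \eqref{eq:sum}. Otherwise $\gamma_k\to0$ along a sequence of null steps, because only null steps decrease $\gamma_k$. Along that sequence $z^k\to P_\X(q)$, so $F(x^k)-F(z^k)$ is bounded. The null-step inequality
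\[
\rho\norm{x^k-z^k}<\gamma_k\norm{F(x^k)-F(z^k)}
\]
shows first that $z^k\to q$. Then $F(x^k)-F(z^k)\to0$, and the same inequality gives \eqref{eq:res}.

In particular $q\in\X$. For $w\in\X$, \eqref{eq:proj} gives $\inner{F(x^k),w-z^k}\ge\inner{x^k-z^k,w-z^k}/\gamma_k$. Passing to the limit along the subsequence, we get $\inner{F(q),w-q}\ge0$. So $q\in\Xs$, although $\norm{q}\le R_\infty<m$. This contradiction completes the proof.
\end{proof}

\section{Application to Dynamic User Equilibria}\label{sec:DUE}

\subsection{Problem Formulation}

Consider a network with a finite set $\mathcal W$ of origin-destination pairs. Each pair $\omega$ has a demand $Q_\omega>0$ and a nonempty finite set $\mathcal P_\omega$ of paths. Let $\mathcal P$ be the disjoint union of these sets, and let $\HH=L^2([t_0,t_1];\R^{\mathcal P})$. The feasible departure rates form the closed convex set
\[
\Lambda:=\Bigl\{f\in\HH:\ f\ge0,\ \ \sum_{\pi\in\mathcal P_\omega}\int_{t_0}^{t_1}f_\pi(t)\,dt=Q_\omega\ \ \forall\omega\in\mathcal W\Bigr\}.
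\]
Network loading defines the effective delay operator $\Psi:\Lambda\to\HH$. The equilibria are the solutions of $\mathrm{VI}(\Lambda,\Psi)$ \cite{Fri}. Projecting onto $\Lambda$ amounts to solving one scalar equation per pair \cite{HEF}. The starting point $P_\Lambda(0)$ spreads each demand evenly over paths and time.

\subsection{Strongly Convergent Schemes for DUE}

\begin{corollary}
Let $\Psi$ be pseudomonotone and norm-to-weak continuous on $\Lambda$. If a DUE exists, the outputs of Algorithm \ref{alg:main} converge in $L^2$ to the DUE of minimal norm. If none exists, their norms tend to infinity. If $\Psi$ is norm continuous and a DUE exists, Algorithm \ref{alg:FBF} with $F=\Psi\circ P_\Lambda$ converges to the same limit.
\end{corollary}

\begin{proof}
Assumptions \ref{ass:QM} and \ref{ass:reg}(b) hold, so Theorem \ref{th:main} applies. In the last statement, $\Psi\circ P_\Lambda$ is continuous on $\HH$ and agrees with $\Psi$ on $\Lambda$, so Theorem \ref{th:FBF} applies.
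\end{proof}

Both schemes load the network only with feasible flows. For Algorithm \ref{alg:FBF} this costs a second projection per iteration.

\section{Conclusions and Perspectives}

We have shown that explicit projection steps suffice for strong convergence in hemicontinuous quasimonotone VIs, with no Minty solution required on bounded sets. In the pseudomonotone case the limit is the minimal norm solution, as in \cite{DMSV}, and the map may be set-valued. The results are qualitative. We claim no rate for the distance to the limit, and we have run no numerical experiments. The schedule of Algorithm \ref{alg:main} was chosen to keep the proofs short, so Algorithm \ref{alg:FBF} is the natural candidate for computation. Two questions remain. The first is whether restarts can be avoided under Assumption \ref{ass:reg}. The second is whether H\"older continuity in Theorem \ref{th:holder} can be weakened to continuity.

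\end{document}
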